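# Learning Restricted Boltzmann Machines and Markov random fields of any order from coherent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The visible nodes of a Restricted Boltzmann Machine (RBM) form a Markov random field whose interactions can have high order. For interactions of order $r$ on $n$ nodes, the known general learning algorithms take time $n^{\Theta(r)}$, and the known quantum speedups are polynomial. We show that the dependence on the order disappears when the learner receives coherent samples $\sum_x\sqrt{p(x)}\,|x\rangle$. At every constant width, all $2^n$ moments and all single-node conditional distributions can be learned to accuracy $\epsilon$ from $\mathrm{poly}(1/\epsilon)\log n$ samples in time $(n/\epsilon)^{O(\log(1/\epsilon))}$. For non-degenerate models, the whole interaction structure is recovered from $O(\log n)$ samples in polynomial time. With classical samples, this task needs $\Omega(n)$ samples and contains learning parity with noise. The algorithm uses only single-qubit measurements, makes no assumption on signs, degrees or mixing, and tolerates any constant amount of dephasing short of complete dephasing. For dephased samples, the exponent $\log(1/\epsilon)$ is optimal if sparse parity with noise is hard.

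## I. Introduction

A Restricted Boltzmann Machine (RBM) describes a distribution on visible nodes through pairwise couplings to hidden nodes. Summing out the hidden nodes leaves a Markov random field (MRF), in which one interaction may involve many nodes. Conversely, every binary MRF of order $r$ arises from an RBM with hidden degree at most $r$ [1]. Structure learning asks which visible nodes interact.

The order is the main computational obstacle. MRFs of order $r$ and bounded width can be learned in time $n^{O(r)}$ [2] (see also [3]). A single interaction already encodes a noisy parity, so a better dependence on $r$ is not expected [1, 2]. Faster algorithms for RBMs exclude this example, either by restricting the signs of the couplings [1, 4] or by bounding the weights so that high-order interactions are exponentially weak [5]. Gaitonde, Moitra and Mossel [6] avoid the obstacle on bounded-degree graphs by observing Glauber dynamics in place of independent samples.

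Zhao, Agrawal and Rebentrost [7] accelerated the greedy algorithms of [1, 4] by quantum search, from $\tilde O(n)$ to $\tilde O(\sqrt n)$ time per node. A polynomial speedup is also known for MRFs [8]. Both works use quantum access to classical samples, so they inherit the parity obstacle. So does Hamiltonian learning from Gibbs states [9], since the Gibbs state of a classical Hamiltonian is a classical sample. Ref. [10] starts from coherent samples of an RBM, but measures them in the computational basis and therefore keeps the sign restrictions. Coherent samples are known to help in learning *functions* under uniform or product distributions [11, 12], including noisy parities [13]. Those algorithms sample in a Fourier basis adapted to the distribution. In our problem the distribution is the unknown object, and it may be strongly correlated.

In this paper we show that coherent samples remove the parity obstacle for the whole bounded-width class of [2], at every constant temperature.

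**Theorem 1** (Informal version of Theorems 3, 4 and 5). *Consider an MRF on $n$ nodes, or the visible distribution of an RBM, of constant width and arbitrary order. Suppose we receive coherent samples in which each qubit keeps a constant fraction of its coherence.*

1. *All moments and all single-node conditional distributions can be learned to accuracy $\epsilon$ from $\mathrm{poly}(1/\epsilon)\log n$ samples in time $(n/\epsilon)^{O(\log(1/\epsilon))}$.*
2. *If the nonzero interactions are bounded below by a constant, the structure can be learned from $O(\log n)$ samples in polynomial time. The distribution can be learned to total variation distance $\epsilon$ in time $\mathrm{poly}(n/\epsilon)$.*
3. *At any constant nonzero dephasing rate, the exponent in part 1 is optimal up to a constant factor, assuming that sparse parity with noise is hard.*

The algorithm does not try to read interactions off Fourier samples, which are scrambled by all the other interactions. It uses them only to *exclude* candidates. A large moment forces the distribution of Hadamard-basis outcomes to overlap one of its own translates. Our main lemma shows that on every set of $\Theta(\log(1/\epsilon))$ nodes, some translate has small overlap. The surviving candidates then have small VC dimension and can be listed.

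Section II fixes the models and the data input. Section III gives the algorithm for moments, and Section IV applies it to structure learning. Section V contains the lower bound.

## II. Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and write $\log$ for $\log_2$. We identify subsets of $[n]$ with vectors over $\mathbb F_2$, so $S+T$ is the symmetric difference. For $x\in\{\pm1\}^n$, let $\chi_T(x)=\prod_{v\in T}x_v$, and let $x^B$ be $x$ with the coordinates in $B$ flipped. For $f=\sum_T\hat f(T)\chi_T$, put

$$\|f\|_A=\sum_T|\hat f(T)|,\qquad \partial_vf(x)=\tfrac12x_v\big(f(x)-f(x^{\{v\}})\big).$$

The norm $\|\cdot\|_A$ is submultiplicative and bounds the supremum norm. For a function, $\|f\|$ is the $L^2$ norm under the unknown distribution $p$. For a state vector, $\|\phi\|$ is the Euclidean norm.

**RBMs and Markov random fields.** Every positive distribution on $\{\pm1\}^n$ can be written uniquely as

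$$p(x)\propto e^{H(x)},\qquad H=\sum_{T\ne\varnothing}H_T\chi_T .$$

For the visible nodes of an RBM with couplings $J$ and external fields $f,f'$, the function $H$ equals $f^{\mathsf T}x+\sum_j\ln\cosh(f'_j+\sum_iJ_{ij}x_i)$ up to a constant. The sets $T$ with $H_T\ne0$ are the *interactions*, and the largest size of an interaction is the *order*.

**Definition 1** (Width and non-degeneracy). The model has *width* $\lambda$ if $\sum_{T\ni u}|H_T|\le\lambda$ for every node $u$. It is *$\alpha$-non-degenerate* if $|H_T|\ge\alpha$ for every interaction $T$.

This is the width used in [2], and it plays the role of an inverse temperature. For an RBM, both conditions refer to the visible distribution. We assume $\lambda\ge1$ throughout.

The *local field* of $u$ is $h_u=\partial_uH$. It satisfies $\|h_u\|_A\le\lambda$ and determines the conditional distribution through $\mathbb E[x_u\mid x_{[n]\setminus u}]=\tanh h_u(x)$. The *two-hop neighborhood* of $u$, or its Markov blanket, is

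$$\mathcal N_2(u)=\{v:\partial_vh_u\not\equiv0\}.$$

Flipping one node changes $p$ by a factor of at most $e^{2\lambda}$. Hence, for every $f$ and $B$,

$$\|x\mapsto f(x^B)\|\le e^{\lambda|B|}\,\|f\|. \tag{1}$$

**Classical and quantum computational model.** As in [7], arithmetic operations have unit cost. Our algorithms measure each sample qubit by qubit and then compute classically. The lower bound in Section V allows arbitrary quantum algorithms.

**Quantum data input.** Let $X_v,Z_v$ be the Pauli operators on qubit $v$, with $Z_v|x\rangle=x_v|x\rangle$, and let $Z_T=\prod_{v\in T}Z_v$.

**Definition 2** (Coherent samples). For $\omega\in[0,1]$, an *$\omega$-coherent sample* of $p$ is obtained from

$$|\psi\rangle=\sum_x\sqrt{p(x)}\,|x\rangle$$

by applying each $Z_v$ independently with probability $(1-\omega)/2$.

The case $\omega=1$ is the quantum sample of [11, 14], and $\omega=0$ is a classical sample. For every $\omega$, a computational-basis measurement returns a sample of $p$. From now on $\omega>0$, and $C$ denotes a quantity bounded by

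$$C\le(e^{\lambda}/\omega)^{O(1)}.$$

Its value may change between statements. It never depends on $n$ or on the order.

**The Sauer–Shelah lemma.** A family $\mathcal L$ *shatters* a set $I$ if every subset of $I$ equals $T\cap I$ for some $T\in\mathcal L$.

**Theorem 2** (Sauer–Shelah [15]). *A family of subsets of $[n]$ that shatters no set of size $s$ has at most $\sum_{j<s}\binom nj\le n^s$ members.*

## III. Finding all large moments

Write $\mu(T)=\mathbb E_p[\chi_T]$. In this section we approximate all $2^n$ of these moments at once.

**Definition 3** (Moment table). A *$\gamma$-moment table* is a function $\hat\mu$, given by the list of its nonzero values, with $|\hat\mu(T)-\mu(T)|\le\gamma$ for every $T\subseteq[n]$.

Given a table, define $\hat{\mathbb E}f=\sum_T\hat f(T)\hat\mu(T)$. Then, for every $f$,

$$|\hat{\mathbb E}f-\mathbb E_pf|\le\gamma\|f\|_A. \tag{2}$$

**Classical samples.** Take $H=x_n\chi_T$ with $T\subseteq[n-1]$ uniformly random. This model has width $1$, and $\mathcal N_2(n)=T$. The first $n-1$ bits of a sample are uniform and independent of $T$, so a sample carries at most one bit of information about $T$. By Fano's inequality, $\Omega(n)$ classical samples are needed to find $\mathcal N_2(n)$ or a $\frac14$-moment table. Quantum access to the stored samples does not change this. Computationally, the task is learning parity with noise.

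**Quantum test.** Fix $I\subseteq[n]$ with $|I|=s$. Measure the qubits in $I$ in the Hadamard basis, and let $\sigma\subseteq I$ be the set of qubits with outcome $|-\rangle$. With the dephasing included, the measurement operators are

$$E_\sigma=\prod_{v\in I}\tfrac12\big(1+\omega(-1)^{[v\in\sigma]}X_v\big).$$

For a vector $\phi$ and a set $\mathcal A$ of outcomes, let $\nu_\phi(\mathcal A)=\sum_{\sigma\in\mathcal A}\langle\phi|E_\sigma|\phi\rangle$. The map $\phi\mapsto\sqrt{\nu_\phi(\mathcal A)}$ is a seminorm bounded by $\|\phi\|$. The observed distribution is $\nu_I:=\nu_\psi$. For $\pi\subseteq I$, define the *overlap*

$$\mathrm{Ov}_I(\pi)=\sum_{\sigma\subseteq I}\sqrt{\nu_I(\sigma)\,\nu_I(\sigma+\pi)} .$$

A large moment is visible on every set $I$, however many nodes it involves.

**Lemma 1.** *For all $T,I\subseteq[n]$, we have $|\mu(T)|\le\mathrm{Ov}_I(T\cap I)$.*

*Proof.* We have $Z_TE_\sigma Z_T=E_{\sigma+(T\cap I)}$ and $\sum_\sigma E_\sigma=1$. By Cauchy–Schwarz,

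$$|\mu(T)|=\Big|\sum_\sigma\langle\psi|E_\sigma Z_T|\psi\rangle\Big|\le\sum_\sigma\|E_\sigma^{1/2}\psi\|\,\|E_\sigma^{1/2}Z_T\psi\|=\mathrm{Ov}_I(T\cap I).\qquad\square$$

We now show that most $\pi$ have small overlap, because $\nu_I$ is concentrated on an exponentially small fraction of the outcomes. Set

$$b=\omega e^{-2\lambda},\qquad a=\frac{b^2}{128\lambda^2},\qquad k=\lceil a^{-2}\rceil,\qquad \ell=\frac{a\lambda s}{k}=\frac{b^2s}{128k\lambda}.$$

Note that $\ell\ge a^3s/2$. Call an interaction $T$ *short* if $|T\cap I|\le k$ and *long* otherwise, and split $H=H_{\rm short}+H_{\rm long}$ accordingly. The width bound gives

$$\sum_T|H_T|\,|T\cap I|\le\lambda s,\qquad\text{so}\qquad W:=\sum_{T\text{ long}}|H_T|\le\frac{\lambda s}{k}=\frac{\ell}{a}. \tag{3}$$

We first treat vectors in which the long interactions are replaced by a function of a few parities.

**Lemma 2.** *Let $\phi(x)=F(x)\,e^{H_{\rm short}(x)/2}$, where $F>0$ is a function of $m$ parities $\chi_{T_1},\dots,\chi_{T_m}$. There is a set $\mathcal A$ of outcomes with*

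$$2^{-s}|\mathcal A|\le2^me^{-16k\ell},\qquad \nu_\phi(\mathcal A^c)\le e^{-\ell}\|\phi\|^2 .$$

*Proof.* Assume $\|\phi\|=1$, and let $\sigma\sim\nu_\phi$. Let $V$ be the span of $T_1\cap I,\dots,T_m\cap I$.

*Step 1: removing the interference.* We add independent noise to $\sigma$ so that it becomes, modulo $V$, a mixture of sums of independent vectors. The identity behind this is a Fourier form of the Fortuin–Kasteleyn–Edwards–Sokal representation [16].

Define two random subsets $z$ and $y$ of $I$, both starting from $\varnothing$.

- To form $z$, add $T\cap I$ with probability $\frac12(1-e^{-|H_T|})$, independently for each short $T$. We take $z$ independent of $\sigma$.
- To form $y$, first draw $x$ with probability $\phi(x)^2$. Then, independently for each short $T$, add $T\cap I$ with probability
$$q_T=\tfrac12\big(1-e^{-|H_T|-H_T\chi_T(x)}\big)\in[0,|H_T|].$$
Finally, add each singleton $\{v\}\subseteq I$ independently with probability $(1-\omega)/2$.

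Let $B\subseteq I$ be orthogonal to $V$, and let $O_B$ be the family of short $T$ with $|T\cap B|$ odd. Since $F(x^B)=F(x)$,

$$\mathbb E(-1)^{|\sigma\cap B|}=\omega^{|B|}\sum_x\phi(x)\phi(x^B)=\omega^{|B|}\sum_x\phi(x)^2\prod_{T\in O_B}e^{-H_T\chi_T(x)} .$$

Also $\mathbb E(-1)^{|z\cap B|}=\prod_{T\in O_B}e^{-|H_T|}$. Multiplying the two expressions gives

$$\mathbb E(-1)^{|(\sigma+z)\cap B|}=\omega^{|B|}\sum_x\phi(x)^2\prod_{T\in O_B}(1-2q_T)=\mathbb E(-1)^{|y\cap B|}.$$

These sets $B$ index all characters of $\mathbb F_2^I/V$. Hence $\sigma+z$ and $y$ have the same law modulo $V$.

*Step 2: concentration.* Let $Y(y)=\sum_{v\in I}(-1)^{[v\in y]}$, and condition on $x$. For each $v\in I$,

$$\mathbb E(-1)^{[v\in y]}=\omega\prod_{T\ni v,\ T\text{ short}}(1-2q_T)\ge b,$$

so $\mathbb EY\ge bs$.

Reveal the independent coins one at a time. A coin $\xi$ of mean $q$ that adds a set of size $t\le k$ contributes a martingale difference $(\xi-q)c$. Here $c$ is determined by the earlier coins, and $|c|\le2t$. Let $\theta=b/(32k\lambda)$, so that $2\theta k\le1$. Using $e^w\le1+w+w^2$ for $|w|\le1$, and then (3),

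$$\mathbb E\,e^{-\theta(Y-\mathbb EY)}\le\exp\Big(4\theta^2\sum_{\rm coins}qt^2\Big)\le\exp\big(4\theta^2(k\lambda s+s/2)\big)\le e^{8\theta^2k\lambda s}.$$

Therefore

$$\Pr[Y\le bs/2]\le e^{-\theta bs/2+8\theta^2k\lambda s}=e^{-\ell}.$$

This holds for every $x$, so it also holds unconditionally.

*Step 3: the set.* Let $\mathcal D=\{y:Y(y)>bs/2\}$. By Hoeffding's inequality, $2^{-s}|\mathcal D|\le e^{-b^2s/8}\le e^{-16k\ell}$. Steps 1 and 2 give $\Pr[\sigma+z\in\mathcal D+V]\ge1-e^{-\ell}$. Since $z$ is independent of $\sigma$, the same bound holds for some fixed value $z_0$ of $z$. Take $\mathcal A=\mathcal D+V+z_0$. $\square$

The actual model may have exponentially many long interactions. We reduce to Lemma 2 by a Poisson version of Maurey's sampling argument [17].

**Lemma 3** (Main lemma). *For every model of width $\lambda$ and every $I$ with $|I|=s$,*

$$2^{-s}\sum_{\pi\subseteq I}\mathrm{Ov}_I(\pi)\le4e^{-a^3s/8}.$$

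*Proof.* Draw $m$ from the Poisson distribution with mean $\bar m=W/(2a)$. By (3), $\bar m\le k\ell/2$. Draw long interactions $T_1,\dots,T_m$ independently, choosing $T$ with probability $|H_T|/W$. (If $W=0$, then $m=0$.) Put

$$F=\prod_{j=1}^m\big(1+a\,\mathrm{sgn}(H_{T_j})\chi_{T_j}\big),\qquad \phi=F\,e^{-H_{\rm long}/2}\,\psi .$$

The identity $\mathbb E\,t^m=e^{\bar m(t-1)}$ gives, for each $x$,

$$\mathbb EF=e^{H_{\rm long}/2},\qquad \mathbb EF^2=e^{H_{\rm long}+aW/2}.$$

Consequently,

$$\mathbb E\phi=\psi,\qquad \mathbb E\|\phi\|^2=e^{aW/2}\le e^{\ell/2},\qquad \mathbb E\,2^m\le e^{k\ell/2}.$$

Take $R=\lceil e^\ell\rceil$ independent copies $\phi_1,\dots,\phi_R$, with average $\bar\phi$. Then $\mathbb E\|\bar\phi-\psi\|^2\le e^{\ell/2}/R\le e^{-\ell/2}$.

Each $\phi_i$ has the form required by Lemma 2. Let $\mathcal A_i$ be the resulting set, and let $\mathcal A=\bigcup_i\mathcal A_i$. Its density satisfies

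$$\mathbb E\,2^{-s}|\mathcal A|\le2e^{\ell}\,e^{k\ell/2}\,e^{-16k\ell}\le2e^{-\ell/2}. \tag{4}$$

By the triangle inequality for the seminorm $\sqrt{\nu_{(\cdot)}(\mathcal A^c)}$,

$$\mathbb E\sqrt{\nu_I(\mathcal A^c)}\le\mathbb E\|\psi-\bar\phi\|+\frac1R\sum_i\mathbb E\sqrt{\nu_{\phi_i}(\mathcal A_i^c)}\le e^{-\ell/4}+e^{-\ell/2}e^{\ell/4}=2e^{-\ell/4}. \tag{5}$$

Split the sum defining the overlap into $\sigma\notin\mathcal A$ and $\sigma\in\mathcal A$. Cauchy–Schwarz on each part gives

$$\mathrm{Ov}_I(\pi)\le\sqrt{\nu_I(\mathcal A^c)}+\sqrt{\nu_I(\mathcal A+\pi)} .$$

The average of $\nu_I(\mathcal A+\pi)$ over $\pi$ is $2^{-s}|\mathcal A|$. Now average over $\pi$ and $\mathcal A$, and use (4), (5) and Jensen's inequality. The mean overlap is at most $(2+\sqrt2)e^{-\ell/4}\le4e^{-a^3s/8}$. $\square$

**Main result.** Algorithm 1 keeps the sets that pass the overlap test on every $I$ of size $s$. It builds them one coordinate at a time, as in the Goldreich–Levin algorithm [18].

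---

**Algorithm 1:** MomentTable$(\gamma)$

1. Set $s=\lceil8a^{-3}\ln(16/\gamma)\rceil$.
2. Measure $M$ samples in the Hadamard basis. For all $I\subseteq[n]$ with $|I|=s$ and all $\pi\subseteq I$, compute $\widehat{\mathrm{Ov}}_I(\pi)$ from the empirical marginal $\hat\nu_I$.
3. Set $\mathcal L_0=\{\varnothing\}$.
4. For $i=1,\dots,n$, consider the sets $S$ and $S\cup\{i\}$ with $S\in\mathcal L_{i-1}$. Put such a set $T$ into $\mathcal L_i$ if $\widehat{\mathrm{Ov}}_I(T\cap I)\ge\gamma/2$ for all $I\subseteq[i]$ with $|I|=s$.
5. Measure $M$ fresh samples in the computational basis. Let $\hat\mu(T)$ be the empirical mean of $\chi_T$ for $T\in\mathcal L_n$, and $0$ otherwise. Return $\hat\mu$.

---

**Theorem 3.** *Let $p$ have width $\lambda$ and arbitrary order, and let $\gamma,\delta\in(0,\frac12]$. With probability at least $1-\delta$, Algorithm 1 returns a $\gamma$-moment table, using $\gamma^{-C}\log(n/\delta)$ $\omega$-coherent samples and time $n^{C\log(1/\gamma)}\log(1/\delta)$.*

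*Proof.* Take $M=O\big(\gamma^{-4}(2^s+s\log n+\log(1/\delta))\big)$. Apply Hoeffding's inequality with a union bound over the at most $n^s$ sets $I$ and the $2^{2^s}$ events on each. With probability at least $1-\delta/2$, we get $\|\hat\nu_I-\nu_I\|_1<\gamma^2/64$ for all $I$. The overlap is the inner product of the unit vector $\sqrt{\nu_I}$ with one of its translates, so

$$|\widehat{\mathrm{Ov}}_I(\pi)-\mathrm{Ov}_I(\pi)|\le2\|\sqrt{\hat\nu_I}-\sqrt{\nu_I}\|_2\le2\sqrt{\|\hat\nu_I-\nu_I\|_1}<\gamma/4 .$$

If $|\mu(T)|\ge\gamma$, Lemma 1 shows that every prefix $T\cap[i]$ passes all its tests. Hence $T\in\mathcal L_n$.

By Lemma 3 and the choice of $s$, every $I$ of size $s$ has a subset $\pi$ with $\mathrm{Ov}_I(\pi)\le\gamma/4$. This pattern fails the test. So no $\mathcal L_i$ shatters a set of size $s$, and $|\mathcal L_i|\le n^s$ by Theorem 2.

With probability at least $1-\delta/2$, step 5 estimates every moment in $\mathcal L_n$ to within $\gamma$. All other moments are smaller than $\gamma$ in absolute value. The running time is $n^{O(s)}M$, and $s\le C\log(1/\gamma)$. $\square$

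The form $e^{O(\lambda)}\log(1/\gamma)$ of the exponent is forced by the size of the output. For $H=\lambda\sum_vx_v$ we have $\mu(T)=(\tanh\lambda)^{|T|}$, so a table must list every $T$ with $|T|<\frac13e^{2\lambda}\ln(1/\gamma)$.

## IV. Structure learning for models of any order

A local field has $2^{n-1}$ possible monomials. The moment table lets a greedy algorithm search all of them.

**Classical greedy algorithm.** We minimize the interaction screening loss of Vuffray et al. [19],

$$\mathcal S(g)=\mathbb E_p\,e^{-x_ug(x)},$$

over functions $g$ that do not depend on $x_u$ and satisfy $\|g\|_A\le\lambda$. The iteration is the Frank–Wolfe method [20]. We evaluate its gradient from moments by Taylor expansion, as Jayakumar et al. [21] do for Ising models.

---

**Algorithm 2:** GreedyField$(u,\epsilon)$

1. Set $\xi=\epsilon^2/(6\cosh\lambda)$, $\tau=\xi/(2\lambda^2e^\lambda)$ and $\gamma=\xi/(4\lambda e^\lambda)$. Let $D$ be the least integer with $\sum_{i>D}\lambda^i/i!\le\gamma$. Set $g=0$.
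2. Repeat $t=\lceil\tau^{-1}\ln(1/\xi)\rceil$ times:
   - Expand $P=\sum_{i\le D}(-x_ug)^i/i!$ into monomials.
   - Using a $\gamma$-moment table, find $T\not\ni u$ that maximizes $|\hat G(T)|$, where $\hat G(T)=\hat{\mathbb E}[x_u\chi_TP]$.
   - Set $g\leftarrow(1-\tau)g+\tau\lambda\,\mathrm{sgn}(\hat G(T))\,\chi_T$.
3. Return $g$.

---

**Lemma 4.** *For $\epsilon\le\frac12$, Algorithm 2 returns $g$ with $\|g\|_A\le\lambda$ and $\|g-h_u\|\le\epsilon$. Its running time is $\exp\big(O((\lambda+\log(1/\epsilon))^2)\big)$ times a polynomial in $n$ and the size of the table.*

The proof is given in Appendix A.

Distinct parities can be correlated under $p$, so the monomials of $g$ need not be those of $h_u$. To recover the true interactions we use the partial identification technique of Wigderson and Yehudayoff [22], in the following form.

**Lemma 5.** *Let $\mathcal Q$ be a family of $K\ge1$ subsets of $[i]$. For each $\pi\in\mathcal Q$ one can compute a function*

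$$\delta_\pi(S)=\sum_{B\subseteq[i],\ |B|\le\log K}c_B(-1)^{|B\cap S|},\qquad \sum_B|c_B|\le K^{\log K},$$

*that equals $1$ at $\pi$ and $0$ on the rest of $\mathcal Q$. The time is $\mathrm{poly}(n)K^{O(\log K)}$. For at least one $\pi$ there is such a function with $\sum_B|c_B|\le1$.*

*Proof.* We use induction on $K$. For $K=1$, take the constant $1$.

Suppose that at some coordinate, at most half of $\mathcal Q$ agrees with $\pi$. The indicator of agreement has degree $1$ and coefficient norm $1$. Multiply it by the function for $\pi$ in the agreeing subfamily. The product has degree at most $\log K$ and norm at most $(K/2)^{\log(K/2)}$.

Any two members differ at some coordinate, and that coordinate serves one of them. So at most one member $\pi_0$ has no such coordinate. For it, take $1-\sum_{\pi\ne\pi_0}\delta_\pi$, whose norm is at most $K(K/2)^{\log(K/2)}\le K^{\log K}$. The recursion halves the family at each level and branches at most $K$ ways, which gives the time bound.

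For the last claim, repeatedly split the family at a coordinate where it is not constant, and keep the smaller part. Multiply the corresponding indicators. $\square$

Define the operator $(\Pi_\pi f)(x)=\sum_Bc_Bf(x^B)$. It multiplies each coefficient $\hat f(S)$ by $\delta_\pi(S\cap[i])$. By (1) and $e^{\lambda\log K}\le K^{2\lambda}$,

$$\|\Pi_\pi f\|\le K^{\log K+2\lambda}\|f\|,\qquad \|\Pi_\pi f\|_A\le K^{\log K}\|f\|_A . \tag{6}$$

Suppose that $f\ne0$ has at most $\Delta$ monomials, each with coefficient at least $\alpha$ in absolute value. The last claim of Lemma 5, with $i=n$, isolates one of them by an operator of norm at most $\Delta^{2\lambda}$. Therefore

$$\|f\|\ge\alpha\Delta^{-2\lambda}. \tag{7}$$

**Main result.** In the following theorem, $\epsilon,\eta,\alpha,\delta\in(0,\frac12]$, and running times omit a factor $\mathrm{polylog}(1/\delta)$.

**Theorem 4.** *Let $p$ be an MRF, or the visible distribution of an RBM, of width $\lambda$ and arbitrary order. Given $\omega$-coherent samples, each of the following tasks can be solved with probability at least $1-\delta$.*

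*(a) Output polynomials $g_u$ with $\|g_u-h_u\|\le\epsilon$ for all $u$. This takes $\epsilon^{-C}\log(n/\delta)$ samples and time $(n/\epsilon)^{C\log(1/\epsilon)}$.*

*(b) If $\|\partial_vh_u\|\ge\eta$ whenever $v\in\mathcal N_2(u)$, output all two-hop neighborhoods. This takes $\eta^{-C}\log(n/\delta)$ samples and time $(n/\eta)^{C\log(1/\eta)}$.*

*(c) If $p$ is $\alpha$-non-degenerate, output the exact list of interactions. With $L=\log^2(1/\alpha)$, this takes $2^{CL}\log(n/\delta)$ samples and time $(2^Ln)^{CL}$. With a further $2^{CL}\,\mathrm{poly}(n/\epsilon)\log(1/\delta)$ samples and time, output $\tilde H$ such that the distribution proportional to $e^{\tilde H}$ is within total variation distance $\epsilon$ of $p$.*

*Proof.* (a) Combine Theorem 3 and Lemma 4. One table serves all nodes.

(b) Apply (a) with accuracy $\eta e^{-\lambda}/4$, using a table whose accuracy is also at most $\eta^2/(8\lambda^2)$. By (1), $\|\partial_v(g_u-h_u)\|\le\eta/4$. So $\|\partial_vg_u\|^2$ is at least $9\eta^2/16$ for $v\in\mathcal N_2(u)$, and at most $\eta^2/16$ otherwise. By (2), $\hat{\mathbb E}(\partial_vg_u)^2$ estimates this quantity to within $\eta^2/8$. The threshold $\eta^2/4$ separates the two cases.

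(c) Each $h_u$ has at most $\Delta=\lfloor\lambda/\alpha\rfloor$ monomials. Put

$$K=2\Delta,\qquad \Gamma=K^{\log K+2\lambda},\qquad \eta=\alpha\Delta^{-2\lambda}.$$

Apply (a) with accuracy $\eta/(4\Gamma)$, using a table whose accuracy is also at most $\eta^2/(8\lambda^2\Gamma^2)$. Both accuracies can be taken to be at least $2^{-CL}$.

We compute the prefix families $\mathcal P_i=\{S\cap[i]:\hat h_u(S)\ne0\}$ for $i=1,\dots,n$, starting from $\mathcal P_0=\{\varnothing\}$. Let $\mathcal Q$ consist of the sets $S$ and $S\cup\{i\}$ with $S\in\mathcal P_{i-1}$. Then $\mathcal P_i\subseteq\mathcal Q$ and $|\mathcal Q|\le K$.

For $\pi\in\mathcal Q$, the function $\Pi_\pi h_u$ is the sum of the monomials of $h_u$ with prefix $\pi$. It vanishes if $\pi\notin\mathcal P_i$, and by (7) it has norm at least $\eta$ otherwise. By (6),

$$\|\Pi_\pi g_u-\Pi_\pi h_u\|\le\eta/4,\qquad \|\Pi_\pi g_u\|_A\le\lambda\Gamma .$$

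As in (b), comparing $\hat{\mathbb E}(\Pi_\pi g_u)^2$ with $\eta^2/4$ decides whether $\pi\in\mathcal P_i$. The interactions containing $u$ are the sets $S\cup\{u\}$ with $S\in\mathcal P_n$.

To estimate the coefficients, run Algorithm 2 again with $T$ restricted to $\mathcal P_n$ and with accuracy $\epsilon'=\epsilon/(2n\Delta\Gamma)$. This time, estimate the at most $\Delta$ values $\mathbb E_p[x_u\chi_Te^{-x_ug}]$ in each step directly from fresh computational-basis samples. No table or Taylor expansion is needed, so the cost is $\mathrm{poly}(n,e^\lambda,1/\epsilon')\log(1/\delta)$. The analysis in Appendix A applies, because $h_u$ is supported on $\mathcal P_n$.

The error $g-h_u$ is now also supported on $\mathcal P_n$. By (6), each of its coefficients is at most $\Gamma\epsilon'$ in absolute value. Read $\tilde H_T$ from the estimated field of any one node of $T$. There are at most $n\Delta$ interactions, so $\|\tilde H-H\|_\infty\le\epsilon/2$. The resulting distribution is at least $e^{-\epsilon}p$ pointwise, which gives the total variation bound. $\square$

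For fixed $\lambda$ and $\omega$, part (c) runs in polynomial time when $\alpha$ is constant, and in quasi-polynomial time when $\alpha\ge1/\mathrm{poly}(n)$. Interactions and neighborhoods may have size $\Omega(n)$. By (7), an $\alpha$-non-degenerate model satisfies the hypothesis of (b) with $\eta=\alpha(\alpha/\lambda)^{2\lambda}$. Its two-hop neighborhoods alone can therefore be found in time $(n/\alpha)^{C\log(1/\alpha)}$.

## V. Optimality of the running time

The output in Theorem 4(a) has only $\mathrm{poly}(1/\epsilon)$ monomials per node, so its size does not explain the exponent $\log(1/\epsilon)$. We show that this exponent is still necessary in the presence of dephasing. We use the sparse parity assumption of [1, 2, 5], stated for quantum algorithms with classical examples.

**Assumption 1** (Sparse parity with noise). Let $T\subseteq[N]$ be unknown, with $|T|=d$. An example is a pair $(z,y)$, where $z\in\{\pm1\}^N$ is uniform and $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid z]=\chi_T(z)/2$. There is $c_0>0$ such that, for every sufficiently large fixed $d$, no quantum algorithm finds $T$ from such examples with probability $\frac12$ in time $O(N^{c_0d})$.

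**Theorem 5.** *Fix $\omega\in(0,1)$. Under Assumption 1 there is $c>0$ such that, for every sufficiently small fixed $\epsilon$, no quantum algorithm solves the task of Theorem 4(a) for all models of width $3$, with probability $\frac23$, in time $O(n^{c\log(1/\epsilon)})$.*

The proof, given in Appendix B, stores each bit $z_i$ as the sign of a low-temperature ferromagnetic block. Any constant dephasing rate destroys the coherence between the two phases of a block. A dephased sample can then be simulated from one classical example.

## VI. Discussion and conclusion

For bounded-width models, the order of the interactions governs the cost of learning from classical samples. We have shown that it does not enter the cost of learning from coherent samples. The separation in sample complexity, $O(\log n)$ against $\Omega(n)$, is unconditional. The separation in time is superpolynomial if learning parity with noise is hard. The class covered includes the parity RBMs used in [1] to show that general RBMs are hard to learn.

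The result has two limits. First, coherent samples are a stronger input than the query access of [7], and they cannot in general be made from a comparable number of classical samples. They are the natural input when the data come from a quantum device, as in [10], where Theorem 4(c) gives tomography of the state $|\psi\rangle$. Second, our exponent is large, and the width is that of the visible distribution. For small order, the algorithms of [2, 3] are faster. For RBMs whose weights have constant $\ell_1$ norm at every node, the classical algorithm of [5] already has an exponent logarithmic in the accuracy. The gain is for models with strong interactions of high order.

Three questions remain open. We do not know whether Theorem 5 holds for noiseless samples. We do not know whether the factor $e^{O(\lambda)}$ in the exponent, which is necessary for moment tables, is necessary for structure learning. Finally, Lemma 2 uses positive amplitudes, and RBM states with general complex weights would need a different argument.

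## Appendix A: Proof of Lemma 4

Averaging over $x_u$ given the other nodes gives

$$\mathcal S(g)=\mathbb E_p\,\frac{\cosh(g-h_u)}{\cosh h_u}.$$

Since $\cosh w\ge1+w^2/2$ and $|h_u|\le\lambda$,

$$\mathrm{gap}(g):=\mathcal S(g)-\mathcal S(h_u)\ge\frac{\|g-h_u\|^2}{2\cosh\lambda}. \tag{A1}$$

Every iterate satisfies $\|g\|_A\le\lambda$. Hence $\|P\|_A\le e^\lambda$ and $\|P-e^{-x_ug}\|_\infty\le\gamma$. Define the linear functional $G(f)=\mathbb E_p[x_ufe^{-x_ug}]$. By (2), for all $T\not\ni u$,

$$|\hat G(T)-G(\chi_T)|\le2e^\lambda\gamma .$$

This is the only property of $\hat G$ that the error analysis uses.

Let $w=\lambda\,\mathrm{sgn}(\hat G(T))\chi_T$ be the chosen direction. Since $\|h_u\|_A\le\lambda$,

$$G(w)\ge\lambda\max_S|G(\chi_S)|-4\lambda e^\lambda\gamma\ge G(h_u)-\xi .$$

Convexity of $\mathcal S$ gives $G(h_u-g)\ge\mathrm{gap}(g)$. Along the segment from $g$ to $w$, the second derivative of $\mathcal S$ is at most $4\lambda^2e^\lambda$. Therefore

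$$\mathrm{gap}\big(g+\tau(w-g)\big)\le\mathrm{gap}(g)-\tau G(w-g)+2\lambda^2e^\lambda\tau^2\le(1-\tau)\,\mathrm{gap}(g)+2\tau\xi .$$

The initial gap is at most $\mathcal S(0)=1$. After $t$ steps the gap is at most $(1-\tau)^t+2\xi\le3\xi$, and (A1) gives $\|g-h_u\|\le\epsilon$.

For the running time, $g$ has at most $t$ monomials, so $P$ has at most $(t+1)^D$. The value $\hat G(T)$ can be nonzero only if $T=\{u\}+S+S'$, where $\hat P(S)\ne0$ and $\hat\mu(S')\ne0$. These sets can be enumerated directly. Finally, both $D$ and $\log t$ are $O(\lambda+\log(1/\epsilon))$. $\square$

## Appendix B: Proof of Theorem 5

Let $d$ be the largest integer with $24^{-d}\ge10\epsilon$, and put $\kappa=24^{-d}$. Then $d=\Theta(\log(1/\epsilon))$. In the error terms below, $d$ and $\omega$ are fixed and $N\to\infty$.

**1. Blocks.** Take $N$ blocks of $N$ nodes each and one further node $0$, so that $n=N^2+1$. Let $m_i$ be the average of the spins in block $i$. The Curie–Weiss Hamiltonian $H_{\rm CW}=N\sum_im_i^2$ has width at most $2$.

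By Stirling's formula, the law of $m_i$ under $H_{\rm CW}$ is proportional to $e^{N\Phi(m)}$ up to polynomial factors, where $\Phi'(m)=2m-\mathrm{artanh}\,m$. The function $\Phi$ has exactly two maxima $\pm m_*$, with $m_*\in(0.95,0.96)$ and $\Phi''(m_*)<0$.

Call a configuration *typical* if $\big||m_i|-m_*\big|\le N^{-1/4}$ for all $i$. Atypical configurations have probability $e^{-\Omega(\sqrt N)}$. On typical configurations, put $z_i=\mathrm{sgn}(m_i)$.

**2. A parity of the blocks.** We use the expansion behind Sherstov's robust polynomials [23]. Let $\rho_i=1-m_i^2/m_*^2$, and write $(1-\rho)^{-1/2}=\sum_jc_j\rho^j$, where $0<c_j\le1$. On typical configurations, $|\rho_i|\le3N^{-1/4}$ and $z_i=(m_i/m_*)(1-\rho_i)^{-1/2}$. Truncate the product over $i\in T$ at total degree $d$ in the $\rho_i$:

$$Q=\Big(\prod_{i\in T}\frac{m_i}{m_*}\Big)\sum_{\substack{(j_i)_{i\in T}\\ \sum_ij_i\le d}}\ \prod_{i\in T}c_{j_i}\rho_i^{\,j_i}.$$

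We have $\|m_i/m_*\|_A\le2$ and $\|\rho_i\|_A\le3$, and the sum has $\binom{2d}{d}\le4^d$ terms. Hence $\|Q\|_A\le24^d$. On typical configurations,

$$|Q-\chi_T(z)|\le2^d\sum_{j>d}2^{j+d}(3N^{-1/4})^j=O(N^{-d/4}).$$

The model $H=H_{\rm CW}+\kappa x_0Q$ has width at most $3$, and its local field at node $0$ is $h_0=\kappa Q$.

**3. The dephased state.** Let $|\Psi_\pm\rangle$ be the pure coherent sample of one Curie–Weiss block conditioned on $|m\mp m_*|\le N^{-1/4}$. Let $|\varphi_\pm\rangle$ be the unit vector proportional to $\sum_{x_0}e^{\pm\kappa x_0/2}|x_0\rangle$. Steps 1 and 2, together with the bound $|\kappa Q|\le1$ everywhere, show that $|\psi\rangle$ is within $O(N^{-d/4})$ of

$$2^{-N/2}\sum_z\ \bigotimes_i|\Psi_{z_i}\rangle\otimes|\varphi_{\chi_T(z)}\rangle . \tag{B1}$$

The dephasing in Definition 2 is the same channel as measuring each qubit in the computational basis with probability $1-\omega$ and discarding the record. Implement it by an isometry that writes the record into an environment.

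In a typical block, the sum of the recorded spins has sign $z_i$ except with probability $e^{-\Omega(N)}$, by Hoeffding's inequality. So, up to an error $e^{-\Omega(N)}$ in norm, the branches of (B1) with different $z$ have environments in mutually orthogonal subspaces. Tracing out the environment removes the cross terms.

An $\omega$-coherent sample is therefore within trace distance $O(N^{-d/4})$ of the following mixture. Draw $z$ uniformly, prepare the dephased states $|\Psi_{z_i}\rangle$, and put qubit $0$ in the state

$$\tfrac12\Big(1+\chi_T(z)\tanh\kappa\;Z+\frac{\omega}{\cosh\kappa}\,X\Big). \tag{B2}$$

**4. Simulation.** Given a classical example $(z,y)$, prepare the dephased blocks $|\Psi_{z_i}\rangle$. These are symmetric states with explicit amplitudes, so successive controlled rotations prepare them to exponential precision in time $\mathrm{poly}(N)$. Put qubit $0$ in the state

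$$\tfrac12\Big(1+2y\tanh\kappa\;Z+\frac{\omega}{\cosh\kappa}\,X\Big).$$

This is a valid state once $4\kappa^2+\omega^2\le1$, which holds for small $\epsilon$. Its average over $y$ given $z$ is (B2).

**5. Reduction.** Suppose a learner runs in time $O(n^{c\log(1/\epsilon)})$. For small enough $c$, this is $O(N^{c'd})$ with $c'=\min\{1/8,\,c_0/2\}$. Run the learner on simulated samples. The total simulation error is $O(N^{c'd-d/4})=o(1)$. So, with probability $\frac23-o(1)$, it outputs a polynomial $g$ with $\|g-\kappa Q\|\le\kappa/10$.

Under $p$, the law of the blocks is within $o(1)$ in total variation of the Curie–Weiss law conditioned on being typical. Draw $z$ uniformly, and draw typical blocks with signs $z$. By Markov's inequality, $\mathrm{sgn}(g)=\chi_T(z)$ with probability at least $0.99-o(1)$.

Comparing these predictions at $z$ and at $z^{\{i\}}$ decides whether $i\in T$ with probability at least $0.98-o(1)$. A majority over $O(\log N)$ trials for each $i$ recovers $T$ with high probability. The total time is $O(N^{c'd+O(1)})$, which contradicts Assumption 1 for large $d$. $\square$
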